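# Sharp Static Bounds on Transient Frequency Safety for Linearized Multi-Area Power Systems with Shared Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a load step exceeds the capacity of a control area, the missing power must arrive through tie-lines, and frequency deviates while the flows build up. This paper studies the smallest width $W^*$ of a frequency band that any control can maintain in all areas under hard capacity limits, for linearized swing dynamics on an arbitrary network. A family of static power flow problems defines a function $\rho(s)$, and we prove
$$\sup_{s>0}\rho(s)\le W^*\le c_*\int_0^\infty\rho(s)\,\frac{ds}{s},\qquad c_*\approx1.54 .$$
The upper bound assumes adequate total capacity and an explicit downward margin in each area. Both constants are best possible. For $N$ areas with bounded parameters, the two sides differ by a factor $O(\log N)$, and this order is attained. Under a similar margin, a closed-form controller is safe for every step that some control could contain in a band narrower by a logarithmic factor. That factor depends only on bounds on local parameters. The controller uses neighbor information, one broadcast alarm and a gain that grows with time. In contrast, neighbor-to-neighbor controllers with bounded gains can lose a power of $N$.

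**Keywords:** Frequency regulation, transient frequency safety, reserve sharing, fundamental limits, distributed control.

## 1 Introduction

Control areas are interconnected largely so that they can share reserves. An area that loses more generation than it can replace relies on the others. In steady state, and apart from line limits, this succeeds whenever total capacity covers total load. During the transient, however, an area imports more power only by falling behind its neighbors in phase. Its frequency must therefore drop, possibly below the safe bound.

Several methods enforce frequency bounds with control barrier functions (CBFs). The distributed controller in [1] guarantees safety without imposing input limits. The controller in [2] shares reserves and respects capacity limits, but does not bound transient frequency. Mo and Liu [3] combine both requirements through a feedback optimization layer and a safety corrector. They require each area to cover its own load, and they assume that the corrector remains feasible at all times. Other works certify safety numerically, through assume-guarantee contracts [4] or reachability [5], or bound the effect of saturation in terms of the clipping error [6].

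A second line of work derives reserve requirements. Conditions on the frequency nadir are available for a single aggregate frequency [7] and, with coefficients fitted to simulations, for regional frequencies [8]. They concern a prescribed response of the reserves. Limits that hold for whole classes of controllers are known for network coherence [9], string stability [10] and synchronization recovery [11], but they do not address reserve adequacy.

These results leave open the question behind the feasibility assumption of [3]: given a network and its capacity limits, which disturbances can be survived by any control at all? For one instance, this is an infinite-dimensional linear program over trajectories. This paper shows that static power flows answer it up to a logarithmic factor, and that a local feedback achieves a guarantee of the same kind. All results concern the linearized model of [3] under step loads. The contributions are as follows.

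(1) We bound the optimal band width from both sides by one static profile, with best possible constants (Theorems 1 and 4). The lower bound holds for every control. The upper bound needs adequate total capacity and a stated ability of each area to reduce its output. The bounds extend, with a larger constant, to reserves delivered along a concave curve (Theorem 2).

(2) For constant capacity limits and a similar downward margin, we give a closed-form controller that respects the limits, restores frequency and converges to a prescribed dispatch (Theorem 3). Its safety guarantee is within a logarithmic factor of that of the best centralized control. It uses a gain that grows with time and an alarm received simultaneously by all areas, but no network model.

(3) For every gain bound, we give lightly damped trees on which every neighbor-to-neighbor controller obeying that bound is worse than the optimum by a power of $N$ (Theorem 5). The same trees show that the downward margin cannot be dropped.

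Section 2 states the problem, and Section 3 collects the tools. Section 4 proves the static bounds. Sections 5 and 6 present and analyze the controller. Section 7 treats the extremal networks, and Section 8 concludes.

*Notations:* Vector inequalities, $\min$, $\max$ and $x_+=\max\{x,0\}$ are componentwise. The all-ones vector is $\mathbf 1$. The Laplace transform of $u$ is $\hat u(s)$, used only for real $s>0$. AC means locally absolutely continuous, and differential relations hold almost everywhere.

## 2 Problem Formulation

### 2.1 Power Network Model

Consider $N\ge2$ areas joined by a connected lossless network with line parameters $B_{ij}>0$ and weighted Laplacian $L$. The neighbors of area $i$ form the set $\mathcal N_i$. As in [3], all variables are deviations from the pre-disturbance equilibrium:
$$\dot\theta=w,\qquad M\dot w=-Dw+P_g-d-L\theta,\qquad\theta(0)=w(0)=0. \tag{1}$$
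The inertia matrix $M$ and the damping matrix $D$ are positive diagonal. The vector $d$ is the net load step, and $P_t=L\theta$ is the net tie-line power. A measurable input is *admissible* if $\underline P\le P_g(t)\le\overline P$ for $t\ge0$, where the limits are finite.

Define the shortfall and its largest value per unit inertia by
$$\delta=d-\overline P,\qquad r=\max_i\delta_i/M_i .$$
If $\underline P\le d\le\overline P$, then $P_g=d$ keeps $w\equiv0$. We therefore study the case in which reserves must be shared.

**Assumption 1.** Some area lacks capacity, but the whole system does not: $r>0$ and $\mathbf 1^\top\delta\le0$.

A surplus of generation is handled by reversing all signs. Throughout, $\beta$ and $\gamma$ are constants with
$$\beta\ge\max_i\Big(\frac{D_i}{M_i}+2\sqrt{\frac{L_{ii}}{M_i}}\Big),\qquad0<\gamma\le\min_i\frac{D_i}{M_i}. \tag{2}$$

### 2.2 Control Targets

Given $\underline w<0<\overline w$, the targets are the following.

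- *(i) Steady state:* $w\to0$ and $P_g\to P^*$, where $P^*\le\overline P$ is a chosen dispatch with $\mathbf 1^\top P^*=\mathbf 1^\top d$.
- *(ii) Transient frequency safety:* $\underline w\le w_i(t)\le\overline w$ for all $i$ and $t$.
- *(iii) Capacity limits:* $P_g$ is admissible.
- *(iv) Distributed operation:* each area's feedback uses its own and its neighbors' measurements.

The following quantity measures when (ii) and (iii) are compatible.

**Definition 1 (Optimal width).** The width of a trajectory is $\sup_{i,t}w_i(t)-\inf_{i,t}w_i(t)$. The optimal width $W^*$ is its infimum over all admissible inputs.

The infimum includes centralized controls that know the model and the disturbance. If $W^*>\overline w-\underline w$, no controller meets (ii) and (iii).

## 3 Preliminaries

### 3.1 Shunted Power Flows

For $s>0$, let
$$Y(s)=sM+D+L/s .$$
This is a DC power flow matrix with a shunt at every area. It is positive definite with nonpositive off-diagonal entries, so $Y(s)^{-1}\ge0$ entrywise.

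**Definition 2 (Shortfall profile).** Set
$$\rho(s)=\min\{\|x\|_\infty:\ x\ge0,\ Y(s)x\ge\delta\}, \tag{3}$$
$$\rho_\infty=\sup_{s>0}\rho(s),\qquad\rho_1=\int_0^\infty\rho(s)\frac{ds}{s}.$$

Thus $\rho(s)$ is the smallest frequency drop with which inertia, damping and tie-lines cover the shortfall over the time scale $1/s$. The next lemma is an instance of classical least-element theory [12].

**Lemma 1.** The feasible set in (3) has a least element $x(s)$, which is continuous in $s$. It satisfies
$$0\le x(s)\le\rho(s)\mathbf 1,\qquad\delta\le Y(s)x(s)\le\delta_+,\qquad x(s)^\top\big(Y(s)x(s)-\delta\big)=0. \tag{4}$$

*Proof:* Let $x$ minimize $\frac12x^\top Yx-\delta^\top x$ over $x\ge0$. Strong convexity makes $x$ unique and continuous in $s$. The optimality conditions give $Yx\ge\delta$ and the last identity. If $x_i>0$, then $[Yx]_i=\delta_i$. If $x_i=0$, then $[Yx]_i\le0$. Hence $Yx\le\delta_+$.

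Let $x'$ be feasible and put $e=(x-x')_+$. Since $[Yx]_i=\delta_i$ wherever $e_i>0$, we have $0\ge e^\top Y(x-x')\ge e^\top Ye$. Thus $e=0$. ∎

Let
$$\Theta=\min\{\|\phi\|_\infty:\phi\ge0,\ L\phi\ge\delta\}$$
be the smallest angle spread of a steady state that respects the upper limits. It is finite under Assumption 1. Let $R$ be the largest effective resistance between two areas for the conductances $B_{ij}$, and put
$$T_0=2\sqrt{R\operatorname{tr}M}+R\operatorname{tr}D .$$

**Lemma 2.** Under Assumption 1, the following hold.

- (a) $\rho(s)\le\min\{r/s,\ s\Theta\}$.
- (b) $r\le\beta\rho_\infty$ and $\rho_1\le\big(2+\ln(\beta T_0)\big)\rho_\infty$.
- (c) $\rho_\infty\le\mathbf 1^\top\delta_+/\sqrt{M_{\min}B_{\min}}$, where $M_{\min}$ and $B_{\min}$ are the smallest inertia and line parameter.

*Proof:* (a) The vectors $(r/s)\mathbf 1$ and $s\phi$, with $\phi$ attaining $\Theta$, are feasible in (3).

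(b) By (4), $\delta_i\le Y_{ii}(s)x_i(s)\le(sM_i+D_i+L_{ii}/s)\rho_\infty$. Minimizing over $s$ gives $r\le\beta\rho_\infty$.

Next, $e=\delta-Lx(s)/s$ satisfies $e\le\rho_\infty(sM+D)\mathbf 1$ and $\mathbf 1^\top e\le0$. Raise its negative entries toward zero to obtain $e'\ge e$ with zero sum. Then $e'$ is a sum of transfers between pairs of areas, of total size $\mathbf 1^\top e_+$. A unit transfer creates an angle spread of at most $R$. Hence $L\phi'=e'$ has a solution with entries in $[0,R\,\mathbf 1^\top e_+]$. The vector $x(s)/s+\phi'$ now gives
$$\Theta\le\rho_\infty\,(1/s+sR\operatorname{tr}M+R\operatorname{tr}D),$$
and minimizing over $s$ yields $\Theta\le T_0\rho_\infty$.

By (a), $\rho_\infty^2\le r\Theta$. Integrating $\min\{s\Theta,\rho_\infty,r/s\}$ against $ds/s$ gives $\rho_1\le\rho_\infty\big(2+\ln(r\Theta/\rho_\infty^2)\big)$, and the claim follows.

(c) The vector $x=x(s)$ has a zero entry. Otherwise $Yx=\delta$, which would give $\mathbf 1^\top\delta>0$. Number the areas along a simple path from a largest entry to a zero entry. Then
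$$\rho(s)^2=\sum_l(x_l^2-x_{l+1}^2)\le\sum_l2x_l(x_l-x_{l+1})\le\frac{x^\top Yx}{\sqrt{M_{\min}B_{\min}}},$$
where the last step uses the arithmetic-geometric mean inequality. Finally, $x^\top Yx=x^\top\delta\le\rho(s)\mathbf 1^\top\delta_+$. ∎

### 3.2 Realization of Frequency References

Our constructions prescribe a frequency drop $y(t)$ and track it with
$$P_g=d+P_t+Dw-\beta M(w+y). \tag{5}$$
Then $\dot w=-\beta(w+y)$, and so $\theta+w/\beta=-\int_0^ty$. The *predicted load* $q$ therefore has two expressions:
$$q:=d+P_t+\dot P_t/\beta=d-L\int_0^ty . \tag{6}$$

**Lemma 3.** Let $y:[0,\infty)\to[0,V]^N$ be AC, and suppose that
$$\beta My(0)\ge\delta,\qquad M\dot y+Dy\ge q-\overline P,\qquad q\ge\underline P+V(\beta M+D)\mathbf 1. \tag{7}$$
Then (5) is admissible and $-V\le w_i(t)\le0$. If $y\to0$, then $w\to0$.

*Proof:* The claims on $w$ follow from $\dot w=-\beta(w+y)$. Apply $1+\beta^{-1}d/dt$ to $P_g=d+P_t+Dw+M\dot w$. This gives
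$$P_g+\dot P_g/\beta=q-Dy-M\dot y\le\overline P .$$
Since $P_g(0)=d-\beta My(0)\le\overline P$, we get $P_g\le\overline P$ at all times.

By (6), $d+P_t$ is a weighted average of past values of $q$, where $q(0)=d$. The remaining terms of (5) are at least $-V(\beta M+D)\mathbf 1$. Hence $P_g\ge\underline P$. ∎

## 4 Limits of Transient Frequency Safety

### 4.1 Constant Capacity Limits

The Dirichlet Green function of $1-d^2/du^2$ on the half-line is
$$K_b(u)=e^{-\max\{b,u\}}\sinh\min\{b,u\}.$$
Put $F(b)=\int_0^\infty K_b(u)\,du/u$. Then $F-F''=1/b$ and $F(0)=0$. Splitting the integral at $b/2$ shows that $F(b)=O(1/b)$.

Let $a$ maximize $F$, and set $K=K_a$ and $c_*=1/F(a)$. Numerically, $a\approx0.879$ and $c_*\approx1.54$. By construction,
$$c_*\int_0^\infty K(st)\frac{ds}{s}=1\qquad\text{for all }t>0. \tag{8}$$

**Theorem 1 (Static bounds).** Suppose Assumption 1 holds.

*(1.a)* Every admissible input has width at least $\rho_\infty$.

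*(1.b)* Suppose also that
$$\underline P\le\min\{d,\overline P\}-c_*\rho_1(\beta M+D)\mathbf 1. \tag{9}$$
Then an explicit admissible input achieves $-c_*\rho_1\le w_i(t)\le0$ for all $i,t$, and $w\to0$. Consequently,
$$\rho_\infty\le W^*\le c_*\rho_1\le c_*\big(2+\ln(\beta T_0)\big)\rho_\infty. \tag{10}$$

*Proof:* Let a trajectory have finite width $W$, and put $w^+=\sup_{i,t}w_i(t)\ge0$. The Laplace transform of (1) gives
$$Y(s)\hat w=\hat P_g-d/s\le-\delta/s .$$
The vector $x=w^+\mathbf 1-s\hat w$ has entries in $[0,W]$. Since $Y(s)\mathbf 1\ge0$, it satisfies $Y(s)x\ge\delta$. Thus $\rho(s)\le W$, which proves (1.a).

For (1.b), we build one maneuver for each time scale and superpose them.

*Step 1: one time scale.* Fix $s$, and abbreviate $x=x(s)$ and $\rho=\rho(s)$. Let $g_s(t)=0$ for $t<a/s$. For $t\ge a/s$, let
$$\dot g_s=-\gamma\big(g_s-2K(st)\big),\qquad g_s(a/s)=1 .$$
On this interval, $2K(st)$ is below $1$ and decreases to zero. Hence $2K(st)\le g_s\le1$, and $g_s$ decreases to zero. Since $\gamma M_i\le D_i$,
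$$M_i\dot g_s+D_ig_s\ge2K(st)D_i\qquad(t>a/s). \tag{11}$$
Define
$$y_s(t)=K'(st)\,x+\rho\,g_s(t)\mathbf 1 .$$
Away from $a$, we have $K''=K$. On $[0,a)$ we have $K\le K'\le1$, and on $(a,\infty)$ we have $K'=-K$. Together with (11), these facts give, for $t\ne a/s$,
$$0\le y_s\le\rho\mathbf 1,\qquad M\dot y_s+Dy_s\ge K(st)(sM+D)x. \tag{12}$$
At $a$, the derivative $K'$ jumps by $-1$. So $y_s$ jumps by $\rho\mathbf 1-x\ge0$ at $t=a/s$. Apart from this jump, $\int_0^\infty\|\dot y_s\|_\infty dt\le2\rho$. Moreover, $y_s\to0$ and
$$L\int_0^ty_s=K(st)\,Lx/s. \tag{13}$$

*Step 2: superposition.* Set
$$y(t)=c_*\int_0^\infty y_s(t)\frac{ds}{s}.$$
Then $0\le y\le c_*\rho_1\mathbf 1$, and $y\to0$ by dominated convergence. The jumps contribute the term
$$c_*\int_{a/t}^\infty\big(\rho(s)\mathbf 1-x(s)\big)\frac{ds}{s}$$
to $y(t)$. This term is AC and nondecreasing. By Fubini's theorem, $y$ is AC and $\dot y\ge c_*\int_0^\infty\dot y_s\,ds/s$. Combining (12), (13), (4) and (8) gives
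$$M\dot y+Dy+L\int_0^ty\ \ge\ c_*\int_0^\infty K(st)\,Y(s)x(s)\frac{ds}{s}\ \ge\ \delta .$$
This is the second condition in (7).

*Step 3: the other conditions.* Since $Lx/s\le Yx\le\delta_+$, equations (13) and (8) give $q\ge d-\delta_+=\min\{d,\overline P\}$. By (9), the third condition in (7) holds with $V=c_*\rho_1$.

For the first condition, it suffices to consider $\delta_i>0$. We have $x_i(s)\ge\delta_i/Y_{ii}(s)$, and (2) gives $sY_{ii}(s)\le M_i(s+\beta/2)^2$. Since $K'(0)=e^{-a}$,
$$\beta M_iy_i(0)\ge c_*e^{-a}\delta_i\int_0^\infty\frac{\beta\,ds}{(s+\beta/2)^2}=2c_*e^{-a}\delta_i\ge\delta_i,$$
because $2c_*e^{-a}\approx1.28$. Lemma 3 proves (1.b), and Lemma 2(b) completes (10). ∎

**Remark 1.** Suppose the $M_i$ and $B_{ij}$ lie in a fixed compact subset of $(0,\infty)$ and the $D_i$ are bounded. With equality in (2), $\beta T_0$ is at most polynomial in $N$, because $R\le N/B_{\min}$. Under (9), $\rho_\infty$ then determines $W^*$ within a factor $O(\log N)$, for every topology and reserve placement. Both $\rho_\infty$ and $\rho_1$ are convex in $\delta$, so they yield convex reserve constraints. Comparing the supremum and the integral of a scale-dependent functional is a familiar pattern in real interpolation [13].

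### 4.2 Gradually Delivered Reserves

Reserves often become available along a saturating ramp [7,8]. We model this by an upper limit $\overline P(t)$, below which the input may vary freely. In this subsection only, put $\delta(t)=d-\overline P(t)$, define $r$ from $\delta(0)$, and use $\delta(1/s)$ in place of $\delta$ in (3).

**Theorem 2.** Let $\overline P(t)$ be continuous, bounded, nondecreasing and concave. Suppose $r>0$ and $\mathbf 1^\top\delta(t)\le0$ for some finite $t$. Then $W^*\ge\rho_\infty$. If
$$\underline P\le\min\{d,\overline P(0)\}-(6rM+4.3\rho_1D)\mathbf 1,$$
then also $W^*\le4.3\rho_1$.

*Proof:* The proof of (1.a) gives $Y(s)x\ge s\hat\delta(s)$. Jensen's inequality gives $s\hat\delta(s)\ge\delta(1/s)$, so $W^*\ge\rho_\infty$.

As in Lemma 2(a), $s\rho(s)\le r$ and $\rho(s)=O(s)$ near zero, so $\rho_1<\infty$. Build $y_s$ as above and extend it by zero to negative times. Set
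$$y(t)=c\int_0^\infty y_s(t-1/s)\frac{ds}{s},\qquad\frac1c=\int_0^\infty\frac{K(u)}{1+u}\,du .$$
Since $\int K=1-e^{-a}$ and $\int uK=a$, the Cauchy–Schwarz inequality gives
$$c\le\frac{1-e^{-a}+a}{(1-e^{-a})^2}<4.3 .$$

The weights $cK(st-1)\,ds/s$ form a probability measure on $s>1/t$, where $\delta(t)\le\delta(1/s)\le\delta(0)$. With $q=d-L\int_0^ty$, Steps 2 and 3 therefore give
$$M\dot y+Dy\ge q-\overline P(t),\qquad q\ge\min\{d,\overline P(0)\}.$$
Now $y(0)=0$, so the input $P_g=q-Dy-M\dot y\le\overline P(t)$ produces $w=-y$.

The delayed maneuver jumps at $t=1/s$ and at $t=(1+a)/s$. Since $s\rho(s)\le r$, these jumps contribute at most $ce^{-a}r$ and $cr/(1+a)$ to $\dot y_i$. The smooth part contributes at most $r$. The sum is below $6r$, so $P_g\ge\underline P$. ∎

**Remark 2.** For a single undamped area, the definition gives $\rho_1=M^{-1}\int_0^\infty\delta(t)_+dt$, which is the classical nadir formula. Theorem 2 is a network counterpart of it.

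## 5 Distributed Frequency Control Method

The input in Theorem 1 depends on the whole network. We now return to constant limits and design a local feedback.

### 5.1 Controller Design

An area with $d_i>\overline P_i$ raises an alarm, which all areas receive at $t=0$. Each area then runs the clock
$$\tau=t+\tau_0,\qquad\tau_0=7/\beta .$$
Let $\phi^*$ solve $L\phi^*=d-P^*$ with $\min_i\phi_i^*=0$. Choose a level $\nu>0$ and any time $T$ such that
$$T>\tau_0,\qquad T\ge16\|\phi^*\|_\infty/\nu. \tag{14}$$
With $\chi(\tau)=\min\{1,T/\tau\}$, the controller of area $i$ is
$$
\begin{aligned}
\dot G&=-\gamma(G-\nu\chi)+11\nu\chi/\tau,\qquad G|_{t=0}=\nu,\\
P_i^{\rm th}&=(1-\chi)P_i^*+\chi\big(\overline P_i+\nu D_i+7\nu M_i/\tau\big),\\
z_i&=(2\tau/M_i)\,\big(q_i-P_i^{\rm th}\big)_+,\\
P_{g,i}&=d_i+P_{t,i}+D_iw_i-\beta M_i(w_i+G+z_i),
\end{aligned}\tag{15}
$$
where
$$q_i=d_i+P_{t,i}+\beta^{-1}\sum_{j\in\mathcal N_i}B_{ij}(w_i-w_j).$$

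Every area computes the same signal $G$. It lowers all frequencies together, which releases kinetic energy without changing any flow. The local term $z_i$ slows an area further when its predicted load exceeds the threshold $P_i^{\rm th}$. This passes the excess load to its neighbors.

**Remark 3.** Besides local data, (15) uses only the alarm, the common constants $\beta,\gamma,\nu,T$, and the setpoint $P_i^*$. Condition (14) needs only an upper bound on the final angle spread. The setpoint is not used before $\tau=T$, so an economic dispatch can be computed in the meantime. The term $z_i$ resembles power-limiting droop control [14], here with a scheduled threshold and gain.

### 5.2 Closed-Loop System

The closed loop is Lipschitz in the state, uniformly on bounded time intervals. It therefore has a unique global solution. Its input is (5) with $y=G\mathbf 1+z$.

From now on, we use $\tau$ as the time variable. Put $\phi=\int_{\tau_0}^\tau z$ and
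$$A=M^{-1}L,\qquad f^*=A\phi^*,\qquad f^0=M^{-1}(\delta-\nu D\mathbf 1),\qquad\sigma=f^*-f^0 .$$
Since $P^*\le\overline P$, we have $\sigma\ge0$. By (6), $q=d-L\phi$. The closed loop thus reduces to
$$\dot\phi=z=2\tau p_+,\qquad p=f-A\phi,\qquad f=f^*-\chi\,(\sigma+7\nu\mathbf 1/\tau). \tag{16}$$

## 6 Closed-Loop Performance Analysis

In this section, Assumption 1 holds and $\rho_\infty\le\nu$. Lemma 2(b) gives $r\le\beta\nu$. Hence $p(\tau_0)=f^0-\beta\nu\mathbf 1\le0$, and $z(\tau_0)=0$.

### 6.1 Size of the Local Correction

**Lemma 4.** For all $\tau\ge\tau_0$, we have $0\le z\le\nu\chi\mathbf 1$.

*Proof:* By continuity, it suffices to assume $z\le2\nu\chi\mathbf 1$ on $[\tau_0,\tau_1]$ and deduce $z(\tau_1)\le\nu\chi(\tau_1)\mathbf 1$.

Let $U=\phi+\tau z/4$. Almost everywhere on $\{p_i\le0\}$, we have $\dot U_i=0$. On $\{p_i>0\}$, we have $z_i=2\tau[f-A\phi]_i$ and $\dot z_i=z_i/\tau+2\tau[\dot f-Az]_i$. Therefore
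$$\dot U_i=2\tau\Big[f+\frac{\tau\dot f}{4}+\frac{z}{4\tau}-AU\Big]_i. \tag{17}$$
Direct calculation gives
$$f+\frac{\tau\dot f}{4}=\begin{cases}f^*-\sigma-\dfrac{21\nu}{4\tau}\mathbf 1,&\tau<T,\\[2mm] f^*-\dfrac34\chi\sigma-\dfrac{7\nu\chi}{2\tau}\mathbf 1,&\tau>T.\end{cases}$$
Put $\lambda=1$ for $\tau\le T$ and $\lambda=3\chi/4$ for $\tau>T$. The assumed bound on $z$ yields
$$f+\frac{\tau\dot f}{4}+\frac{z}{4\tau}\le H(\tau):=f^*-\lambda\,(\sigma+4\nu\mathbf 1/\tau),$$
and $H$ is nondecreasing.

Take $s=4/\tau_1$. By (4) and $\rho(s)\le\nu$, we have $Ax(s)/s\ge f^0-s\nu\mathbf 1$. So the constant vector
$$\bar\phi=(1-\lambda(\tau_1))\phi^*+\lambda(\tau_1)\,x(s)/s\ge0$$
satisfies $A\bar\phi\ge H(\tau_1)$. It follows that, on $[\tau_0,\tau_1]$,
$$\dot U\le2\tau\big(A(\bar\phi-U)\big)_+ .$$
The right side vanishes at any index that maximizes $U_i-\bar\phi_i$. Hence $\max_i(U_i-\bar\phi_i)$ is nonincreasing. Since $U(\tau_0)=0$, we obtain $U(\tau_1)\le\bar\phi$.

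If $\tau_1\le T$, then $\|\bar\phi\|_\infty\le\nu\tau_1/4$. If $\tau_1>T$, then (14) gives $\|\bar\phi\|_\infty\le\nu T/16+3\nu T/16=\nu T/4$. In both cases, $\phi\ge0$ gives
$$z(\tau_1)\le4U(\tau_1)/\tau_1\le\nu\chi(\tau_1)\mathbf 1 .\qquad∎$$

### 6.2 Rate of the Local Correction

An area at its upper limit cannot raise its frequency quickly, so we need a lower bound on $\dot z$. The proof adapts the differential Harnack method of Aronson–Bénilan and Li–Yau [15,16].

**Lemma 5.** Almost everywhere, $\tau\dot z+\frac72z\ge0$.

*Proof:* Let $Q=\tau\dot p+\frac92p_+$. Let $J$ be the diagonal matrix with $J_{ii}=1$ if $p_i>0$ and $J_{ii}=0$ otherwise. From $z=2\tau p_+$,
$$\tau\dot z+\tfrac72z=2\tau JQ. \tag{18}$$
Since $\dot p=\dot f-Az$, the function $Q$ is locally Lipschitz except at $T$. There it jumps upward, as $\dot f$ does. Also $Q(\tau_0)=\tau_0\dot f(\tau_0)\ge0$.

By (18),
$$\tau\ddot p=\tau\ddot f+\tfrac72(\dot f-\dot p)-2\tau AJQ .$$
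Differentiate $Q$ and substitute $\tau\dot p=Q-\frac92p_+$. This gives
$$\dot Q=\Big(-2\tau AJ+\frac{9J-5I}{2\tau}\Big)Q+\Big(\tau\ddot f+\frac72\dot f-\frac{9z}{2\tau^2}\Big). \tag{19}$$
The matrix in (19) is locally bounded and has nonnegative off-diagonal entries. Furthermore,
$$\tau\ddot f+\frac72\dot f=\begin{cases}\dfrac{21\nu}{2\tau^2}\mathbf 1,&\tau<T,\\[2mm]\dfrac{\chi}{\tau^2}\Big(\dfrac32\sigma+7\nu\mathbf 1\Big),&\tau>T.\end{cases}$$
By Lemma 4, the forcing term in (19) is nonnegative. Such a linear system preserves nonnegativity. Hence $Q\ge0$, and (18) completes the proof. ∎

### 6.3 Transient Frequency Safety and Convergence

**Theorem 3.** Suppose Assumption 1 and (14) hold, and $\rho_\infty\le\nu$. Put
$$\kappa=2+11\ln\Big(1+\frac{\beta}{7\gamma}\Big),$$
and suppose that
$$\underline P\le\min\{d,P^*\}-\kappa\nu(\beta M+D)\mathbf 1. \tag{20}$$
Then (15) is admissible and $-\kappa\nu\le w_i(t)\le0$ for all $i,t$. Moreover, $w\to0$ and $P_g\to P^*$.

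*Proof:* Since $\chi$ is nonincreasing, the equation for $G$ gives $G\ge\nu\chi$. It also gives
$$G(\tau)\le\nu+11\nu\int_{\tau_0}^{\tau}e^{-\gamma(\tau-u)}\frac{du}{u}\le\nu+11\nu\int_{\tau_0}^{\tau_0+1/\gamma}\frac{du}{u}=(\kappa-1)\nu .$$
The second inequality holds because $1/u$ decreases, while the exponential weight is at most $1$ and has integral at most $1/\gamma$. With Lemma 4, we obtain $0\le y\le\kappa\nu\mathbf 1$.

We now check (7). The first condition follows from $y=\nu\mathbf 1$ at $t=0$ and $r\le\beta\nu$.

For the second, Lemmas 4 and 5 give $\dot z_i\ge-7\nu\chi/(2\tau)$. Hence
$$M_i\dot y_i+D_iy_i\ge\frac{15\nu\chi}{2\tau}M_i+\nu\chi D_i+(D_i-\gamma M_i)(G-\nu\chi),$$
and the last term is nonnegative. On the other hand,
$$q_i\le P_i^{\rm th}+\frac{M_iz_i}{2\tau}\le\overline P_i+\nu\chi D_i+\frac{15\nu\chi}{2\tau}M_i. \tag{21}$$
These two estimates prove the second condition.

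For the third, note that $P_i^{\rm th}\ge P_i^*$. Whenever $q_i\le P_i^*$, we have $z_i=0$ and $\dot q_i=-[Lz]_i\ge0$. Thus $q\ge\min\{d,P^*\}$, and (20) applies. Lemma 3 gives admissibility and the frequency bounds.

Finally, $\chi\to0$ implies $G\to0$ and $z\to0$, so $w\to0$. The first inequality in (21) gives $\limsup q_i\le P_i^*$ for every $i$. Since $\mathbf 1^\top q=\mathbf 1^\top P^*$, it follows that $q\to P^*$. Equations (5) and (6) then give $P_g\to P^*$. ∎

**Corollary 1.** Set $\nu=|\underline w|/\kappa$, and suppose Assumption 1, (14) and (20) hold. After the alarm, controller (15) meets targets (i)–(iv) in each of the following cases:

- some admissible input, centralized or not, has width at most $|\underline w|/\kappa$;
- the total shortfall satisfies $\mathbf 1^\top\delta_+\le\sqrt{M_{\min}B_{\min}}\,|\underline w|/\kappa$.

*Proof:* Theorem 1(a) in the first case, and Lemma 2(c) in the second, give $\rho_\infty\le\nu$. ∎

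**Remark 4.** The factor $\kappa$ depends on the network only through the local bounds (2). The second test in Corollary 1 does not depend on where the reserves are located. Along these trajectories,
$$\beta(\underline w-w_i)\le\dot w_i\le\beta(\overline w-w_i).$$
The CBF conditions of [3] and the capacity limits are therefore jointly feasible at all times, without a feasibility assumption.

**Remark 5.** The controller is tuned to the band. After an alarm, it lowers frequency by at least a constant multiple of $\nu$, even for a small shortfall. The constants in (15) have not been optimized.

## 7 Case Study

We examine two families of networks analytically. The first shows that Theorem 1 is sharp. The second shows what fails for bounded-gain local control, or without a downward margin.

### 7.1 Chain Networks

**Theorem 4 (Sharpness).** There are chains with unit inertias and line parameters, damping of order $N^{-2}$, and steps satisfying Assumption 1 such that, for any lower limits, as $N\to\infty$,
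$$\rho_\infty=O(1),\qquad W^*\ge\big(\tfrac13-o(1)\big)\ln N,\qquad W^*\ge(c_*-o(1))\rho_1 .$$
There are also two-area systems with $W^*/\rho_\infty\to1$.

*Proof:* For a large integer $m$, put $n=m^3$ and $\ell=m^2$. Take the chain $0,\dots,2n$ with $D_j=n^{-2}$. Let $\delta_0=\delta_{2n}=-n^2$. Let
$$\delta_j=1/\min\{j,2n-j\}\qquad\text{for }\ell\le j\le2n-\ell,$$
and $\delta_j=0$ otherwise.

*Step 1: the profile.* Here $r=1/\ell$. The Dirichlet Green function of the chain with pole $j$ is at most $\min\{j,2n-j\}$. Solving $[L\phi]_j=\delta_j$ in the interior, with zero end values, therefore gives $\Theta\le2n$. By Lemma 2(a), the ranges $s<1/n$ and $s>1/\ell$ contribute $O(1)$ to both $\rho_\infty$ and $\rho_1$.

For $1/n\le s\le1/\ell$, let $X(u)=F(su)$. Then $X''=s^2X-s/u\le s^2$. At an interior area $j$,
$$
\begin{aligned}
2X(j)-X(j-1)-X(j+1)&=\int_{-1}^1(1-|u|)\Big(\frac{s}{j+u}-s^2X(j+u)\Big)du\\
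&\ge\frac sj-s^2X(j)-\frac{s^4}{12}.
\end{aligned}
$$
We used Jensen's inequality for the first term and $X''\le s^2$ for the second. Hence $x_j=X(j)+X(2n-j)+s^2$ satisfies $[Y(s)x]_j\ge\delta_j$ in the interior. At the ends, $[Y(s)x]_j\ge-3n\ge\delta_j$. Thus
$$\rho(s)\le1/c_*+O(1/(sn))+s^2 .$$
It follows that
$$\rho_\infty=O(1),\qquad\rho_1\le c_*^{-1}\ln m+O(1). \tag{22}$$

*Step 2: the width.* Fix a smooth even probability density $\eta$ supported in $(-1,1)$, and put $\eta_\ell(u)=\eta(u/\ell)/\ell$. For $0\le t\le t_f=n-3\ell$, define
$$\zeta_j(t)=\eta_\ell(j-3\ell-t)+\eta_\ell(2n-j-3\ell-t).$$
These two nonnegative pulses meet at the middle of the chain, where $\dot\zeta(t_f)=0$. Riemann sums and Taylor's theorem give, uniformly in $t$,
$$\|\zeta\|_1=2+O(1/\ell),\qquad\|\ddot\zeta+L\zeta\|_1=O(\ell^{-4}).$$

Any admissible input satisfies $\delta\le-(\ddot\theta+Dw+L\theta)$. If its width is $W$, then $|w_j|\le W$ and $|\theta_j|\le Wt$. Multiply by $\zeta^\top$ and integrate by parts twice:
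$$
\begin{aligned}
\int_0^{t_f}\zeta^\top\delta\,dt&\le-\zeta(t_f)^\top w(t_f)-\int_0^{t_f}\big((\ddot\zeta+L\zeta)^\top\theta+\zeta^\top Dw\big)dt\\
&\le W\big(2+O(\ell^{-1}+n^2\ell^{-4}+n^{-1})\big)=(2+o(1))W .
\end{aligned}
$$
On the support of $\zeta(t)$, we have $\delta_j\ge1/(4\ell+t)$. The left side is therefore at least $(2-o(1))\ln m$. Hence $W^*\ge(1-o(1))\ln m$. With (22) and $N=2m^3+1$, this proves the first claim.

*Step 3: two areas.* Take $M=D=I$, $\delta=(1,-1)^\top$, one line $B$, and sufficiently low $\underline P$. Lemma 3 with $y\equiv\mathbf 1$ gives $W^*\le1$. Lemma 2(b) gives $\rho_\infty\ge1/(1+2\sqrt B)$. Now let $B\to0$. ∎

**Remark 6.** On these chains, with equality in (2), $\ln(\beta/\gamma)$ has order $\ln N$. Under the hypothesis $\rho_\infty\le\nu$, not even a centralized controller can improve the order of the bound $\kappa\nu$ in Theorem 3. We do not claim that a logarithmic loss relative to $W^*$ itself is unavoidable.

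### 7.2 Tree Networks

Let area $i$ have an AC controller state $\xi_i$ of any dimension, with $\xi_i(0)=0$. Put
$$b_i=\max\{|\theta_i|,|w_i|,\|\xi_i\|_\infty,|d_i|\}.$$

**Definition 3.** A control is *$k$-local* if, along its trajectory,
$$|P_{g,i}|+\|\dot\xi_i\|_\infty\le k\max_{j\in\mathcal N_i\cup\{i\}}b_j\qquad\text{for all }i.$$

Such a control may be nonlinear and time-varying, and it may be designed with full knowledge of the network. With bounded coefficients and degrees, the class contains the scheme of [3] with saturated output, started from the equilibrium at which its gradient term vanishes.

Consider a complete binary tree with levels $0,\dots,n$, whose root is area $0$. Attach one further area to each leaf, forming level $n+1$. Then $N=3\cdot2^n-1$. Let $M_i=B_{ij}=1$ and $D_i=\gamma$. Let $d_i=1$ on level $n$ and $d_i=0$ elsewhere. Let $\overline P_i=1+h$ on level $n+1$ and $\overline P_i=h$ elsewhere.

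**Theorem 5.** For every $k\ge1$ there are $\varepsilon,\alpha,c>0$ with the following property. For all $n\ge1$, $0<\gamma\le\varepsilon$ and $0\le h\le\varepsilon$, this system has $\rho_\infty\le1$ and $\rho_1\le2$. Nevertheless, for any lower limits, every admissible $k$-local control satisfies
$$\sup_{t\ge0}\big(-w_0(t)\big)\ge cN^\alpha .$$

*Proof:* The indicator vector of levels $0,\dots,n$ shows that $\Theta\le1$. Also $r\le1$. Lemma 2(a) gives the bounds on the profile.

*Step 1: finite response speed.* We use a weighted estimate of Lieb–Robinson type [17]. Let $n_i$ be the hop distance from area $i$ to level $n$, and put $Z=\max_ie^{n_i}b_i$. All degrees are at most three and $\gamma\le1$. So (1) and Definition 3 give
$$Z(t)\le1+\mu\int_0^tZ,\qquad\mu=e(k+8).$$
By Grönwall's inequality, $|w_i|$ and $|P_{g,i}|$ are at most $\mu e^{\mu t-n_i}$.

Fix $s=1/(8\mu)$ and $\eta=4s^2$, so that $\eta\mu=s/2$. Suppose $u(t)\le\min\{v,\mu e^{\mu t-n_i}\}$ with $v\ge0$. Bounding the minimum by a weighted geometric mean gives
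$$\hat u(s)\le Cv^{1-\eta}e^{-\eta n_i},\qquad C=2\mu^\eta/s. \tag{23}$$

*Step 2: influence on the root.* Take $\varepsilon\le s$ and put $\lambda=s^2+\gamma s\in[s^2,\eta/2]$. Let $\pi\ge0$ be the column of $Y(s)^{-1}$ that belongs to the root. Then $(\lambda I+L)\pi$ equals $s$ at the root and zero elsewhere.

Let $m_j$ be the sum of $\pi$ over level $j$, and put $S_j=\sum_{l\ge j}m_l$. Summing these equations over levels gives
$$\lambda S_0=s,\qquad(1+\lambda)m_{n+1}=m_n,\qquad2m_{j-1}=m_j+\lambda S_j\quad(1\le j\le n).$$
Since $\lambda S_n\le m_n$, backward induction gives
$$\max\{m_j,\lambda S_j\}\le(1+\lambda)^{n-j}m_n\qquad(0\le j\le n).$$
In particular, $m_n\ge se^{-\eta n/2}$.

*Step 3: comparison.* We have $-\hat w_0(s)=\pi^\top(d/s-\hat P_g)$. Use $P_{g,i}\le1+h$ on level $n+1$, and (23) with $v=h$ on the other levels. Then
$$-\hat w_0(s)\ge m_n\Big(\frac{\lambda-h}{s(1+\lambda)}-\frac{Ch^{1-\eta}}{1-e^{-\eta/2}}\Big)\ge\frac{s^2}{2}e^{-\eta n/2},$$
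provided $\varepsilon$ is small enough in terms of $k$.

Now apply (23) to $u=-w_0$ with $v=\sup_t(-w_0(t))$. It gives $-\hat w_0(s)\le Cv^{1-\eta}e^{-\eta n}$. Hence $v^{1-\eta}\ge s^2e^{\eta n/2}/(2C)$, and the claim follows with $\alpha=\eta/(2\ln2)$. ∎

**Remark 7.** With $\underline P=-17\cdot\mathbf 1$, Theorem 1 gives $W^*\le2c_*$ on these trees. Every $k$-local control therefore loses a power of $N$. For fixed $\gamma$ and under (20), controller (15) has a bound independent of $N$. It lies outside Definition 3 because of its alarm and its growing gain.

An impossibility result for nonlinear controllers with finite communication speed was proved for vehicle strings in [10]. It relies on relative sensing. Here absolute frequency is measured, and the obstruction comes from the capacity limit.

**Remark 8.** If $h=0$ and $\underline P=0$, every admissible input is $1$-local. Then $W^*\ge cN^\alpha$ although $\rho_1\le2$, so the downward margin in Theorem 1(b) cannot be omitted. On these networks, containing a power shortage within a size-independent band requires some areas to reduce their output below its pre-disturbance value.

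## 8 Conclusion

For linearized swing networks under step loads, this paper has bounded the narrowest achievable frequency band by the supremum and the integral of one static profile. Both constants are sharp, and the upper bound holds under adequate total capacity and an explicit downward margin. A local controller with one broadcast alarm and a growing gain matches the optimal guarantee within a logarithmic factor, whereas bounded-gain neighbor-to-neighbor control can lose a power of the network size.

The sufficiency results do not cover nonlinear power flows, line limits, or steps that violate upper and lower capacity limits in different areas at once. The feedback result also leaves open delayed alarms and gradually delivered reserves.
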